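# Listing non-dominated spanning trees by single exchanges in constant amortized time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a connected graph with $n$ vertices and $m$ edges whose weights are closed intervals. A spanning tree is non-dominated if no other spanning tree is lighter under every realization of the weights. Davot, Destercke and Savourey gave the bound $O(t(m^3n+m^2n^2))$ for enumerating the $t$ non-dominated trees. We show that these trees can be ordered so that consecutive ones differ by one edge exchange, and that the sequence of exchanges can be computed in $O(m\log m+t)$ time and $O(m)$ space. With $O(m^2)$ preprocessing time and space, the worst-case delay between exchanges is constant. For the non-dominated bases of an arbitrary matroid on $m$ elements, the same algorithm makes $O(m+t)$ calls to a rank oracle.

## 1 Introduction

When edge costs are only known to lie in intervals, a graph usually has many trees that may turn out to be minimum spanning trees. Yaman, Karaşan and Pınar [16] characterised these trees and the edges that occur in them, and Kasperski and Zieliński [7] treated matroids. Davot, Destercke and Savourey [1] studied their enumeration and gave the bound $O(t(m^3n+m^2n^2))$ for $t$ trees. A journal article with Vu [2], of which we have seen only the abstract, gives a polynomial procedure per solution for matroids. These are the closest works known to us.

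If all intervals are equal, the task is to list all spanning trees. This takes constant amortized time per tree when only the differences between trees are written [5,11,15], even if consecutive trees must differ by one exchange [12]. Such an order is called a *Gray code*, and for the bases of a matroid it can start anywhere [8]. These results do not cover general intervals, since the non-dominated trees need not be the bases of a matroid.

We obtain the same guarantees for arbitrary closed intervals. Starting from any non-dominated tree, our deterministic algorithm outputs the exchanges of a Gray code of all non-dominated trees in $O(m\log m+t)$ time and $O(m)$ space. This is optimal up to the additive term $m\log m$.

The algorithm branches on an edge for which contraction and deletion both give instances of the original problem. The edges that remain undecided in only one branch fall into few classes of interchangeable edges, and we store each class as a single edge. Treating series and parallel edges together, and paying for a recursive call with its descendants, are ideas from the unweighted case; see Uno [15].

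Section 2 fixes the notation and shows why one cannot branch on arbitrary edges. Section 3 contains the structural lemmas. Section 4 gives the algorithm and the main theorem, followed by the versions for worst-case delay and for matroids.

## 2 Notations and problem description

### 2.1 Graphs and matroids

Graphs are connected and may have loops and parallel edges. We use matroid terminology [10], because duality halves several proofs. For a graph, bases are spanning trees, circuits are cycles and cocircuits are minimal cut-sets. An edge lies in the closure $\mathrm{cl}(X)$ if $X$ connects its ends.

We write $M\setminus X$, $M/X$ and $M|X$ for deletion, contraction and restriction, and $X+x$, $X-x$ for adding and removing one element. Two elements are *parallel* if they form a circuit, and *in series* if they form a cocircuit. For a basis $B$, we denote by $C(B,y)$ the fundamental circuit of $y\notin B$, and by $C^*(B,x)$ the fundamental cocircuit of $x\in B$. A circuit and a cocircuit never share exactly one element.

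Running times refer to the word RAM. Interval endpoints are only compared, at unit cost.

### 2.2 Imprecise weights

An *instance* is a matroid $M$ on a set $E=E(M)$ with an interval $[\ell_x,u_x]$ for each element $x$. Minors inherit the intervals. A *realization* picks one weight in each interval. A basis is *dominated* if some other basis is strictly lighter under every realization. We write $\mathcal T(M)$ for the family of non-dominated bases.

An element $y$ *dominates* $x$ if $u_y<\ell_x$. Put
$$D(x)=\{y: u_y<\ell_x\},\qquad W(x)=\{y:\ell_y\le u_x\}.$$
Thus $D(x)$ consists of the elements that dominate $x$, and $W(x)$ of those that $x$ does not dominate. The sets $D(x)$ form a chain under inclusion, and so do the sets $W(x)$. We call $x$ *undominated* if $D(x)=\varnothing$. Such an element lies in every $W(y)$.

An element is *impossible* if it lies in no member of $\mathcal T(M)$, and *necessary* if it lies in all of them. An instance with neither kind of element is *reduced*. A reduced instance has no loop and no coloop.

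### 2.3 Partial solutions

The algorithm of [1] maintains a set of required edges and a set of forbidden edges, and branches on an arbitrary undecided edge. That much freedom causes a difficulty.

**Example.** Take a triangle $a,b,c$ and an edge $d$ parallel to $c$, with respective intervals $[0,1],[0,3],[0,5],[2,5]$. The non-dominated trees are $ab$, $ac$, $bc$ and $ad$. They violate the basis exchange axiom, since $a$ cannot be replaced in $ad$. Moreover, if $d$ is required, the test of [1, Algorithm 1] declares $b$ possible, although $bd$ is dominated by $ab$.

So that test is not valid for every partial solution, and we use no result of [1]. The general completion problem is in fact hard.

**Proposition 1.** *Given a graph with interval weights and two edge sets, it is NP-complete to decide whether some non-dominated spanning tree contains the first set and avoids the second.*

*Proof.* Membership in NP follows from Lemma 1 below. It is NP-complete to decide whether a connected graph $H$ with distinct terminals $p_1,q_1,\dots,p_k,q_k$ has vertex-disjoint $p_i$–$q_i$ paths, when $k$ is part of the input [6]. Give the edges of $H$ the interval $[0,3]$. Add forbidden edges $p_iq_i$ with interval $[0,1]$ and required edges $p_ip_{i+1}$ with interval $[2,3]$.

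By Lemma 1, a spanning tree that respects these constraints is non-dominated exactly when each of its $p_i$–$q_i$ paths lies in $H$. These paths are then disjoint, since otherwise they would close a cycle with the required edges. Conversely, disjoint paths together with the required edges form a tree, which extends to a spanning tree by edges of $H$. □

## 3 Preliminary results

Lemmas 1 and 2 restate known facts [16,7]. The formulation by closures and the use of duality follow Merino and Soto [9].

**Lemma 1.** *A basis $B$ lies in $\mathcal T(M)$ if and only if $y\in \mathrm{cl}(B\cap W(y))$ for every $y\in E$.*

*Proof.* The condition is trivial for $y\in B$. For $y\notin B$ it says that $C(B,y)\subseteq W(y)$. If it fails, then $y$ dominates some $x\in C(B,y)$, and $B-x+y$ dominates $B$. If it holds for all $y$, take lower endpoints on $B$ and upper endpoints elsewhere. No exchange decreases the weight of $B$, so $B$ is a minimum basis for this realization and is not dominated. □

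The *dual instance* is $M^*$ with the intervals $[-u_x,-\ell_x]$. Its non-dominated bases are the complements of the members of $\mathcal T(M)$, and the set of elements that dominate $x$ in it is $E\setminus W(x)$.

For $B\in\mathcal T(M)$, let $B_x=B\cap\bigcup_{y\in D(x)}W(y)$. By Lemma 1 and the definitions,
$$D(x)\subseteq \mathrm{cl}(B_x),\quad\text{and } B_x \text{ contains no } z \text{ with } D(z)=D(x). \tag{1}$$

**Lemma 2.** *An element $x$ is impossible if and only if $x\in\mathrm{cl}(D(x))$. It is necessary if and only if $x\notin\mathrm{cl}(W(x)-x)$.*

*Proof.* Let $x\in\mathrm{cl}(D(x))$ and $B\in\mathcal T(M)$. By (1), $x\in\mathrm{cl}(B_x)\setminus B_x$, so $x\notin B$.

If $x\notin\mathrm{cl}(D(x))$, give $x$ the weight $\ell_x$ and every other $y$ the weight $u_y$. The greedy algorithm, taking $x$ first among ties, builds a minimum basis containing $x$. The second assertion is the dual of the first. □

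**Lemma 3.**

*(a) If $x\in\mathrm{cl}(\{y\ne x:u_y\le u_x\})$, then $\mathcal T(M\setminus x)=\{B\in\mathcal T(M):x\notin B\}$.*

*(b) If $x$ is undominated and not a loop, then $\mathcal T(M/x)=\{B-x:x\in B\in\mathcal T(M)\}$.*

*Proof.* (a) As $x$ is not a coloop, the bases of $M\setminus x$ are the bases of $M$ avoiding $x$. For such a basis $B$ and for $y\neq x$, the condition of Lemma 1 is the same in both instances. If these conditions hold, every $y\ne x$ with $u_y\le u_x$ lies in $\mathrm{cl}(B\cap W(y))\subseteq\mathrm{cl}(B\cap W(x))$. Hence the condition also holds for $x$.

(b) Let $B$ be a basis containing $x$, and let $y\neq x$. Since $x\in W(y)$, the set $B\cap W(y)$ spans $y$ in $M$ if and only if $(B-x)\cap W(y)$ spans $y$ in $M/x$. □

By Lemmas 2 and 3(a), deleting an impossible element leaves $\mathcal T(M)$ unchanged. Dually, contracting a necessary element just removes it from every member. Doing this for all such elements gives a reduced instance, the *reduction* of $M$.

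We next identify interchangeable elements.

**Definition 1.** A nonempty set $Q$ in a reduced instance is a set of *parallel twins* if all $x\in Q$ have the same set $D(x)=D$ and the same closure $\mathrm{cl}(D+x)$. To *merge* $Q$, choose $q\in Q$ with $u_q$ minimum, delete $Q-q$, and reinsert these elements in parallel with $q$, with the interval of $q$.

It is a set of *series twins* if all $x\in Q$ have the same set $W(x)=W$ and are pairwise in series in $M|W$. To merge it, choose $q\in Q$ with $\ell_q$ maximum, contract $Q-q$, and reinsert these elements in series with $q$, with the interval of $q$.

Merging may change the matroid, but it turns a graph into a graph.

**Lemma 4.** *Merging a set of twins does not change $\mathcal T(M)$.*

*Proof.* Series twins are parallel twins of the dual instance, so it suffices to treat parallel twins.

Let $B\in\mathcal T(M)$, $x\in B\cap Q$ and $x'\in Q-x$. By (1), $B_x$ spans $D$ and avoids $Q$, so $\mathrm{cl}(B_x+x)=\mathrm{cl}(B_x+x')$. Thus $x'\notin B$, and $B'=B-x+x'$ is a basis. If $z\in D$, then $W(z)$ avoids $Q$. If $z\notin D$, then $W(z)$ contains $Q\cup B_x$. In both cases $B\cap W(z)$ and $B'\cap W(z)$ have the same closure. Hence $B'\in\mathcal T(M)$.

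Let $M_0=M\setminus(Q-q)$. Each $x\in Q-q$ is spanned by $D+q$, whose elements have upper endpoints at most $u_x$. By repeated use of Lemma 3(a), $\mathcal T(M_0)$ consists of the members of $\mathcal T(M)$ that avoid $Q-q$.

Consequently $\mathcal T(M)$ consists of the members of $\mathcal T(M_0)$ and of the sets obtained from them by replacing $q$ with another element of $Q$. The merged instance has the same $M_0$, and $Q$ is a set of parallel twins in it. So the same description applies to it. □

We now choose the element on which to branch. A similar choice appears in the query algorithm of Erlebach et al. [3].

**Definition 2.** Let $C$ be a circuit of undominated elements in a reduced instance. An element $e\in C$ with $u_e$ maximum is a *pivot*.

Every nonempty reduced instance has a pivot. Indeed, let $f$ minimise $u_f$. All elements of $W(f)$ are undominated, and by Lemma 2 the set $W(f)$ contains a circuit through $f$.

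Both parts of Lemma 3 apply to a pivot. Furthermore, one exchange leads from any solution on one side of the branching to a solution on the other side.

**Lemma 5.** *Let $e$ be a pivot and let $B\in\mathcal T(M)$.*

*(a) If $e\notin B$ and $g\in C(B,e)-e$ maximises $\ell_g$, then $B+e-g\in\mathcal T(M)$.*

*(b) If $e\in B$ and $g\in C^*(B,e)-e$ minimises $u_g$, then $B-e+g\in\mathcal T(M)$.*

*Proof.* The element $g$ exists because $e$ is neither a loop nor a coloop. Let $B'$ be the new basis. We check the condition of Lemma 1 for each $y$.

(a) If $g\notin W(y)$, then $B'\cap W(y)\supseteq B\cap W(y)$. If $g\in W(y)$, then $C(B,e)\subseteq W(y)$, by the choice of $g$ and because $e$ is undominated. In that case $B'\cap W(y)$ and $B\cap W(y)$ have the same closure.

(b) The circuit $C$ meets $C^*(B,e)$ in an element other than $e$, so $u_g\le u_e$.

If $u_y\ge u_g$, then $C(B,g)\subseteq W(g)\subseteq W(y)$ by Lemma 1. Again the two closures are equal.

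If $u_y<u_g$, then $y\notin C^*(B,e)$. So either $y\in B-e$, or $y\notin B$ and $C(B,y)$ avoids $e$. In both cases $(B-e)\cap W(y)$ spans $y$. □

The running time rests on the next lemma. For a pivot $e$, define
$$A=\{x\ne e: x\in\mathrm{cl}(D(x)+e)\},\qquad S=\{x\ne e:x\notin\mathrm{cl}(W(x)-x-e)\},$$
and let $K=E\setminus(A\cup S\cup\{e\})$.

**Lemma 6.** *Let $e$ be a pivot of a reduced instance $M$.*

*(a) The reduction of $M/e$ is $M_{\rm in}=(M/e)\setminus A$, on the set $K\cup(S\setminus A)$. The reduction of $M\setminus e$ is $M_{\rm out}=(M\setminus e)/S$, on the set $K\cup(A\setminus S)$.*

*(b) $|K|\le |E(M_{\rm in})|+|E(M_{\rm out})|-|E(M)|+2$.*

*(c) Grouping $A\setminus S$ by $D(x)$ gives at most $|K|+1$ classes, each a set of parallel twins of $M_{\rm out}$. Grouping $S\setminus A$ by $W(x)$ gives at most $|K|+1$ classes, each a set of series twins of $M_{\rm in}$.*

*(d) In $M$, no element of $A\setminus S$ is in series with an element having the same interval, and no element of $S\setminus A$ is parallel to an element having the same interval.*

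*Proof.* (a) We apply Lemma 2. The impossible elements of $M/e$ are those of $A$. No $x$ is necessary in $M/e$, because $e\in W(x)$ and $x\in\mathrm{cl}(W(x)-x)$. The necessary elements of $M\setminus e$ are those of $S$. No $x$ is impossible in $M\setminus e$, because $x\notin\mathrm{cl}(D(x))$.

For the other parts we need four facts.

1. *Each $x\in A$ lies with $e$ on a circuit $C_x\subseteq D(x)+x+e$, and $e\notin D(x)$.* This holds because $x\in\mathrm{cl}(D(x)+e)\setminus\mathrm{cl}(D(x))$. In particular, $\mathrm{cl}(D(x)+x)=\mathrm{cl}(D(x)+e)$.

2. *Each $y\in S$ is in series with $e$ in $M|W(y)$, and $S\subseteq C$.* Indeed, $y$ is not a coloop of $M|W(y)$ but becomes one when $e$ is deleted. So a circuit inside $W(y)$ contains both or neither of $y$ and $e$. This applies to $C$.

3. *If $x\in A$, then $D(x)\cap A=\varnothing$.* Suppose that $z\in D(x)\cap A$. Then $D(z)+z\subseteq D(x)$, so $D(x)$ spans $e$ by Fact 1. It therefore spans $x$, although $M$ is reduced.

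4. *If $x\in A$, $y\in S$ and $x\ne y$, then $y$ dominates $x$.* Otherwise $\ell_x\le u_y$, so $C_x\subseteq W(y)$. Fact 2 gives $y\in C_x-x-e\subseteq D(x)$, a contradiction.

(b) Two elements cannot dominate each other, so $|A\cap S|\le1$ by Fact 4. By (a),
$$|E(M_{\rm in})|+|E(M_{\rm out})|=|E(M)|-1-|A\cap S|+|K|,$$
which proves (b).

(c) Let $x\in A\setminus S$. Facts 1, 3 and 4 give $D(x)=S\cup(D(x)\cap K)$. The sets $D(x)\cap K$ form a chain, so there are at most $|K|+1$ classes. In $M_{\rm out}$, the set of elements dominating $x$ is $D(x)\cap K$, and the closure of $(D(x)\cap K)+x$ is
$$\mathrm{cl}_M(D(x)+x)\cap E(M_{\rm out})=\mathrm{cl}_M(D(x)+e)\cap E(M_{\rm out}).$$
Both sets depend only on the class of $x$.

Let $y\in S\setminus A$. Facts 2 and 4 give $W(y)=(S+e)\cup(W(y)\cap K)$ and $W(y)\cap A=\varnothing$. Again there are at most $|K|+1$ classes. Two elements of a class with common set $W$ are both in series with $e$ in $M|W$. So they are in series with each other in $M|W$, and also in $(M|W)/e=M_{\rm in}|(W-e)$. Finally, $W-e$ is the set of elements that they do not dominate in $M_{\rm in}$.

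(d) Suppose that $x\in A$ is in series with an element $x'$ having the same interval. Then $x'\in C_x$ and $x'\notin D(x)$, so $x'=e$, which gives $x\in S$. Suppose that $y\in S$ is parallel to an element $y'$ having the same interval. The circuit $\{y,y'\}$ lies in $W(y)$, so $y'=e$ by Fact 2, which gives $y\in A$. □

## 4 Enumerating algorithm

### 4.1 The recursion

The current solution $B$ is a global bit vector. The *children* of a reduced instance with pivot $e$ are $M_{\rm in}$ and $M_{\rm out}$, each with the classes of Lemma 6(c) merged.

The classes can be merged one after another. Indeed, a class of parallel twins in $M_{\rm out}$ is dominated only by elements of $K$, and merging another class changes neither these elements nor their dependencies with the class. The same holds for $M_{\rm in}$ in the dual instance. By Lemma 4, merging preserves the family of solutions, so both children are reduced.

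> **Algorithm 1:** list$(M)$
>
> **Data:** A reduced instance $M$ with $B\cap E(M)\in\mathcal T(M)$.
>
> **Result:** Exchanges that take $B\cap E(M)$ through $\mathcal T(M)$.
>
> 1. If $E(M)=\varnothing$, return.
> 2. Compute a pivot $e$.
> 3. Build the child $M'$, from $M_{\rm in}$ if $e\in B$ and from $M_{\rm out}$ otherwise. Call list$(M')$, then restore $M$.
> 4. Apply the exchange of Lemma 5 to $B\cap E(M)$, and output it.
> 5. Execute Step 3 again, with the new $B$.

**Lemma 7.** *Algorithm 1 changes $B$ only inside $E(M)$, and $B\cap E(M)$ takes each value in $\mathcal T(M)$ exactly once and no other value.*

*Proof.* By Lemmas 3 and 6(a), $\mathcal T(M)$ is the disjoint union of $\{B'+e:B'\in\mathcal T(M_{\rm in})\}$ and $\{B'\cup S:B'\in\mathcal T(M_{\rm out})\}$. We use induction on $|E(M)|$. Step 3 lists the part containing the initial solution. Step 4 moves to the other part by Lemma 5, and Step 5 lists that part. □

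### 4.2 Packed instances

We store an instance as a matroid $\Gamma$, its *skeleton*, whose elements are called *packs*. A pack has an interval, a type (parallel or series) and a nonempty list of *labels*. The instance is obtained by replacing each pack with its labels, in parallel or in series, all with the interval of the pack. In a graph, a pack is one edge that stands for a bundle or for a path. A pack with one label may be given either type. Initially every pack has one label.

**Lemma 8.** *Each child has a representation with at most $2|K|+1$ packs. It is obtained from that of its parent by deleting and contracting packs, concatenating lists, and possibly removing the label $e$ from its list.*

*Proof.* Deleting or contracting all labels of a pack amounts to doing the same to the pack in $\Gamma$. This handles $e$ if it is alone in its pack. Otherwise there are three cases.

- Deleting $e$ from a parallel pack, or contracting it in a series pack, shortens the list.
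- Contracting $e$ in a parallel pack turns the other labels into loops, which lie in $A$. We contract the pack.
- Deleting $e$ from a series pack turns the other labels into coloops, which lie in $S$. We delete the pack.

Transposing two labels of a pack is an automorphism of the instance. So the labels other than $e$ in a pack are all in $A$ or all outside $A$, and likewise for $S$. The rest of the reduction therefore removes whole packs, and each class of Lemma 6(c) is a union of remaining packs.

By Lemma 6(d), a pack with several labels in a class has the same type as the class. To merge a class, we keep the pack of $q$, give it that type, and append the other lists to its list. We delete the other packs for a parallel class and contract them for a series class. At most $|K|$ packs with labels in $K$ remain, together with at most $|K|+1$ merged packs. □

The next proof uses the theorem of Gabow and Tarjan [4]: if unions follow the edges of a tree on $k$ items that is known in advance, then $p$ union and find operations take $O(k+p)$ time and $O(k)$ space.

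**Lemma 9.** *For graphs, once the input endpoints are sorted, a call on an instance with $s$ packs takes $O(s+1)$ time, excluding its recursive calls. The whole recursion uses $O(m)$ space.*

*Proof.* **Storage.** The half-edges at each vertex of $\Gamma$ form a circular doubly linked list. Vertex names are not stored, but are recomputed in $O(s)$ time when needed. Deleting an edge, or contracting a non-loop by splicing two lists, takes constant time and can be undone from a record of constant size. To contract a set of edges, we contract a spanning forest of it and delete the rest.

The label lists are doubly linked and carry their lengths. The endpoints of the current packs are kept in a sorted doubly linked list, with lower endpoints first in case of ties. Packs never change their intervals, so this list is maintained by unlinking and relinking.

**A small explicit graph.** Keep the first three labels of each pack, or all of them if there are fewer. Delete the other labels of parallel packs and contract the other labels of series packs. The resulting graph $\widehat G$ is built from $\Gamma$ in $O(s)$ time.

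A cycle of $\widehat G$ becomes a cycle of $M$, with the same intervals, when we add the discarded labels of the series packs that it meets. Conversely, every cycle of $M$ gives a cycle of $\widehat G$ through the same packs. We therefore find $C$ and $e$ by a graph search among the undominated edges of $\widehat G$.

For a retained label $x$, membership in $A$ or $S$ is decided by a test $x\in\mathrm{cl}(Y)$, with $Y=D(x)+e$ or $Y=W(x)-x-e$. Each discarded label $z$ has a retained label $z'\notin\{x,e\}$ in its pack, and $z\in Y$ if and only if $z'\in Y$. If $z$ and $z'$ are parallel, then $z$ is redundant in $Y$. If they are in series, every cycle contains both or neither. So the test has the same answer in $\widehat G$. By symmetry, these answers classify all labels.

**Computing $A$.** An edge $x\ne e$ lies in $A$ exactly when each of its ends is connected within $D(x)$ to an end of $e$. Mark the ends of $e$, and insert the edges by increasing $u$. Whenever an inserted edge joins a marked vertex to an unmarked one, mark the component of the latter in the graph of inserted edges. Test each $x$ at the moment when the inserted edges are those of $D(x)$. Each vertex is explored once, so this takes $O(s)$ time.

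**Computing $S$.** Recall that $S\subseteq C-e$. In $\widehat G$, write $C-e$ as a path $z_0\dots z_k$ with edges $c_i=z_{i-1}z_i$. Since $C\subseteq W(c_i)$, we have $c_i\notin S$ exactly when $W(c_i)\setminus C$ connects some $z_p$ to some $z_q$ with $p<i\le q$.

Give $z_p$ the mark $p$, and insert the edges outside $C$ by increasing $\ell$, spreading marks to unmarked components as above. When an inserted edge joins two vertices with marks $p<q$, declare $c_{p+1},\dots,c_q$ *covered*.

A vertex with mark $p$ is connected to $z_p$ by inserted edges. Conversely, a path of inserted edges from $z_p$ to $z_q$ with $p<i\le q$ contains an edge with one mark below $i$ and the other at least $i$. That edge covered $c_i$ when it was inserted. Hence $c_i\in S$ exactly when $c_i$ is still uncovered once $W(c_i)\setminus C$ has been inserted.

We skip runs of covered edges by union and find along the path, so each edge is covered only once. By [4], the total time is $O(s)$.

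**Building a child.** Two packs have the same set $D$ exactly when no upper endpoint lies between their lower endpoints in the sorted list. The symmetric statement holds for $W$. One scan therefore finds the classes, and Lemma 8 then requires $O(s)$ constant-time operations.

**The exchange.** Call a label *exceptional* if it lies in $B$ and in a parallel pack, or outside $B$ and in a series pack. A pack has at most one exceptional label. It stores a pointer to this label and its position in the list.

These records are updated in constant time per list operation. Concatenation adds an offset to the position. When a concatenation is undone, comparing the position with the stored lengths tells which part holds the label. Removing or reinserting $e$, whose position is at most three, shifts the position by at most one. For a pack with one label, the record is read from $B$.

For Step 4, rebuild $\widehat G$, retaining the exceptional labels as well. All deleted labels are now outside $B$, and all contracted labels are in $B$. So $B$ restricts to a spanning tree of $\widehat G$, and the fundamental cycle or cut of $e$ there is the restriction of the one in $M$.

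A discarded label on that cycle belongs to a series pack, which lies wholly on the cycle. A discarded label in that cut belongs to a parallel pack, which lies wholly in the cut. Hence a retained label attains the extremum required by Lemma 5, and a graph search finds it in $O(s)$ time. The positions of retained labels are known, so the records of the affected packs can be updated.

**Space.** A suspended call keeps only its undo records and $O(1)$ further words. The computation of $e$, $C$, $A$ and $S$ does not depend on $B$, so it can be repeated after $M$ is restored. Each undo record accompanies the removal of a pack or of a label. The stack thus holds $O(m)$ records, and its depth is at most $m+1$. □

### 4.3 Complexity of the enumeration

**Theorem 1.** *Let $G$ be a connected graph with $m\ge2$ edges, closed interval weights and $t$ non-dominated spanning trees. Starting from any one of these trees, they can be listed without repetition so that consecutive trees differ by one edge exchange. A deterministic algorithm outputs the first tree and the $t-1$ exchanges in $O(m\log m+t)$ time and $O(m)$ space.*

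*Proof.* We first sort the endpoints and compute the reduction using Lemma 2. One union-find sweep by increasing $u$ finds the impossible edges.

For the necessary edges, compute a minimum spanning tree $T$ for the weights $\ell$. It is non-dominated, and it serves as the first tree if none is prescribed. Since $T\cap W(x)$ spans $W(x)$, an edge $x$ is necessary exactly when $x\in T$ and every other edge $y$ of $C^*(T,x)$ has $\ell_y>u_x$. Tarjan's algorithm [13] finds a lightest non-tree edge in every fundamental cut in $O(m\,\alpha(m,n))$ time and $O(m)$ space, where $\alpha$ is the inverse Ackermann function. The preprocessing therefore takes $O(m\log m)$ time.

Now run Algorithm 1 on the reduction. Lemma 7 gives correctness and Lemma 9 gives the space bound.

The recursion tree has $t$ leaves and $t-1$ internal nodes. For a node $v$, let $m_v$ be its number of labels and $s_v$ its number of packs. For an internal node, let $K_v$ be its set $K$. We sum Lemma 6(b) over the internal nodes. The sum telescopes, and $m_v=0$ at the leaves, so
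$$\sum_{v\text{ internal}}|K_v|\le 2(t-1)-m_{\rm root}.$$
By Lemma 8,
$$\sum_v s_v\le m+\sum_{v\text{ internal}}2\,(2|K_v|+1)\le m+10(t-1). \tag{2}$$
By Lemma 9, the recursion takes $O(m+t)$ time. □

Writing every tree in full takes $O(m\log m+nt)$ time. To bound the worst-case delay, we buffer the exchanges in a queue, following Uno [14].

**Corollary 1.** *After $O(m^2)$ preprocessing time, and using $O(m^2)$ space, the exchanges of Theorem 1 can be output with constant worst-case delay.*

*Proof.* Consider a period of the recursion during which at most $j$ exchanges are produced. There are $O(m)$ calls on the stack at its beginning or at its end, and each does $O(m)$ work of its own. The other calls active in the period form $O(m)$ complete subtrees with at most $j+1$ leaves in total. Inequality (2) applies to each subtree. Hence the period has fewer than $c(j+m^2)$ steps, for some integer constant $c$.

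Run the algorithm until a queue of capacity $m^2+1$ is full, or until the algorithm halts. This takes $O(m^2)$ time. In each later round, output one exchange from the queue and run $c$ further steps, pausing early if the queue fills.

Suppose that $k$ rounds have passed since the queue was last full and that the algorithm has not halted. It has made $ck$ steps in these rounds, so it has produced at least $k-m^2$ exchanges. The queue therefore holds at least $(m^2+1)-k+(k-m^2)=1$ exchange. Once the algorithm halts, we empty the queue. □

**Corollary 2.** *Let a matroid on $m$ elements with closed interval weights be given by a rank oracle. Starting from any one of its $t$ non-dominated bases, they can be listed by single exchanges using $O(m+t)$ oracle calls, $O(m(m+t))$ additional time and $O(m)$ space.*

*Proof.* Lemmas 1 to 8 hold for all matroids. The reduction and a first basis require $O(m)$ calls.

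Every skeleton $\Gamma$ is a minor of the input, so its rank function $r_\Gamma$ is evaluated with two calls. Consider the truncated instances in the proof of Lemma 9. For a set $Z$ of retained labels, let $Z'$ consist of the parallel packs that meet $Z$ and the series packs whose retained labels all lie in $Z$. The rank of $Z$ is
$$r_\Gamma(Z')+\sum_{P\text{ series}}|Z\cap P|-|\{P\in Z':P\text{ series}\}|.$$

A circuit of undominated elements is found by discarding elements one at a time while the set remains dependent. The sets $A$ and $S$ and the fundamental circuit or cocircuit of $e$ need a constant number of rank evaluations per retained label. A call with $s$ packs thus makes $O(s)$ oracle calls, each prepared in $O(m)$ time. The lists and undo records are handled as before, and (2) gives the bounds. □

## 5 Conclusions

After $O(m\log m)$ preprocessing, the non-dominated spanning trees of a graph with interval weights can be listed as a Gray code in constant amortized time and linear space. The results are theoretical, and we report no experiments.

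Two questions remain open here. Our constant worst-case delay needs quadratic preprocessing and space, and we do not know whether near-linear bounds suffice. For general matroids, we also do not know whether $O(m+t)$ calls suffice when the oracle only tests independence.
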